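\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm d}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}

\begin{document}

\title{\textbf{A Short Proof of Asymptotic Efficiency\\ for Robust Forecasts}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Christensen, Moon, and Schorfheide (2020) show that a discrete forecast which behaves in large samples like the Bayesian robust forecast minimizes limiting integrated maximum risk or regret. Their argument passes through a Gaussian limit experiment. We prove the result with one chain of inequalities, using only Fatou's lemma and the finite-sample optimality of Bayes rules. The proof treats binary and multinomial outcomes, and risk and regret, together. It does not use local asymptotic normality, posterior consistency, or a posterior $\delta$-method. The theorem has an interchange-of-limits hypothesis, which the original paper evaluates with the convention $\infty\times0=0$. We prove the theorem in full under that convention. With ordinary limits the statement can fail. We give a counterexample and a repair, and show that binary problems need no repair if the two forecasts tie at some parameter value.
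\end{abstract}

\noindent JEL CLASSIFICATION: C11, C44, C53

\noindent KEY WORDS: Asymptotic Efficiency, Bayes Rules, Forecasting, Minimax Regret, Partial Identification.

\section{Introduction}

This paper revisits the efficiency theory for forecasting a discrete outcome whose distribution is only known to lie in a set, when the set must itself be estimated. \citet[henceforth CMS]{CMS2020} propose to compute the maximum risk or regret of each forecast over the set, average it over the posterior for the parameter that indexes the set, and report the forecast with the smallest average. Their main theorem says that every forecast with the same local limit distributions as this \emph{Bayesian robust forecast} is asymptotically efficient, provided a limit and an integral can be interchanged. It is their Theorem 5.4 for binary outcomes and their Theorem 5.11 for multinomial outcomes.

The proof in CMS represents each competing forecast in a Gaussian experiment, solves the Bayes problem there, computes the limit of the Bayesian robust forecast, and checks that the two answers agree. This takes an asymptotic representation theorem and five lemmas, with a separate case analysis for each criterion. Is it necessary to know what the limit is? It is not. The Bayesian robust forecast is at least as good as every competitor at every sample size. By Fatou's lemma, its integrated risk is asymptotically no smaller than the integral of its limiting local risk. An equivalent forecast has the same limiting local risk, and the interchange hypothesis says that it attains this integral.

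We make three contributions. First, we turn this observation into a proof of both theorems. Of the regularity conditions in CMS, we retain only an open parameter space, a positive continuous prior density, and continuity and directional differentiability of maximum risk. The interchange hypothesis is needed at a single parameter value, and competing forecasts need not converge.

Second, we clarify how the interchange hypothesis must be read. CMS assign the value zero to the limit of $\sqrt n$ times a vanishing error probability. Our theorem covers this reading with no added condition. If ordinary limits are used instead, we show that the statement is false in general and give a rate condition that restores it. The rate condition is vacuous at a parameter value where all forecasts tie.

Third, we recover two by-products of the original argument, again without the representation theorem. These are the Gaussian formula for the efficiency bound and the extension to forecasts built from other priors or from the bootstrap. The proof of the main theorem does not use this part.

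The closest earlier work, apart from CMS, is \citet{HiranoPorter2009} on treatment assignment. The local average risk criterion is theirs. The pairing of Fatou's lemma with an interchange condition comes from their Lemma 1, as adapted in Lemma C.5 of CMS. Finite-sample optimality of Bayes rules goes back to \citet{Wald1950}. CMS point it out for their criterion but do not use it in their proofs. Bounding all procedures through the limiting risk of a Bayes procedure is also a familiar device in estimation \citep{IH1981}. What we add is that these ingredients suffice for the theorem. Later work on decisions under partial identification, including \citet{CMS2023} and \citet{MQS2026}, changes the optimality criterion and continues to use limits of experiments. We know of no earlier proof of the CMS theorem that avoids them. \citet{GassiatStoltz2024} pursue a similar simplification for local minimax bounds in estimation, by different means.

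Section~\ref{sec:setup} sets out the decision problem and the efficiency criterion. Section~\ref{sec:efficiency} states the results, and Section~\ref{sec:conclusion} concludes. Proofs are in Appendix~\ref{app:proofs}. They invoke no result from CMS.

\section{Setup, Examples, and Objectives}\label{sec:setup}

\subsection{Setup}

The forecaster observes $X_n\sim F_{n,P}$, where $P\in\cP\subseteq\mathbb R^k$ is a reduced-form parameter, and reports $d_n(X_n)\in\cD=\{0,\ldots,M\}$. Given $P$, the distribution of the outcome $Y$ belongs to $\{\mathbb P_\theta:\theta\in\Theta_0(P)\}$. Let $R(m,P)$ be the maximum risk, or the maximum regret, of the forecast $m$ over this set. Its excess over that of an oracle who knows $P$ is
\[
 \Delta R(m,P)=R(m,P)-\min_{j\in\cD}R(j,P)\ge0 .
\]
A prior density $\pi$ on $\cP$ determines a posterior $\Pi_n(\cdot|X_n)$ and a marginal distribution $F_n$ for the data. The \emph{Bayesian robust forecast} is
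\begin{equation}\label{eq:bayes}
 d_n^*(X_n)\in\arg\min_{m\in\cD}\int R(m,P)\dd\Pi_n(P|X_n),
\end{equation}
with any measurable rule for breaking ties.

\begin{assumption}\label{a:main}
\hspace*{1cm}
\begin{enumerate}
\item The set $\cP$ is open, and $\pi$ is positive and continuous on it.
\item Each $R(m,\cdot)$ is bounded and continuous. For every $P_0\in\cP$ and $h\in\mathbb R^k$, it has a finite directional derivative $\dot R_m[h]=\lim_{t\downarrow0}t^{-1}\{R(m,P_0+th)-R(m,P_0)\}$.
\end{enumerate}
\end{assumption}

\noindent
Part 1 is contained in Assumption 5.1 of CMS and the condition on the prior in their Lemma C.5. The next two examples show that their assumptions also imply part 2.

\subsection{Examples}

\paragraph*{Example 1: Binary forecasts.}
Let $M=1$. Forecasting 0 when $Y=1$ costs $a_{10}$, and the opposite error costs $a_{01}$. Let $p_L(P)$ and $p_U(P)$ be the infimum and supremum of $\mathbb P_\theta(Y=1)$ over $\Theta_0(P)$, and write $x_+=\max\{x,0\}$. Then
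\[
\begin{array}{lll}
 \text{risk:} & R(0,P)=a_{10}p_U(P), & R(1,P)=a_{01}(1-p_L(P));\\[3pt]
 \text{regret:} & R(0,P)=\big((a_{01}+a_{10})p_U(P)-a_{01}\big)_+, & R(1,P)=\big(a_{01}-(a_{01}+a_{10})p_L(P)\big)_+.
\end{array}
\]
With ties resolved in favor of 1, the rule (\ref{eq:bayes}) is the forecast $d_{b,mm}$ of CMS in the first case and $d_{b,mmr}$ in the second. Their Assumption 5.2.1(a) makes $p_L$ and $p_U$ continuous and directionally differentiable. Both properties pass from a function $f$ to $f_+$, whose directional derivative is $\dot f[h]$, $(\dot f[h])_+$, or $0$ according as $f(P_0)$ is positive, zero, or negative. So Assumption~\ref{a:main}.2 holds in both cases. $\Box$

\paragraph*{Example 2: Multinomial forecasts.}
Under the loss $\mathbb I[Y\ne m]$, maximum risk and maximum regret are, respectively,
\[
 R(m,P)=1-\inf_{\theta\in\Theta_0(P)}\mathbb P_\theta(Y=m),\qquad
 R(m,P)=\sup_{\theta\in\Theta_0(P)}\Big(\max_j\mathbb P_\theta(Y=j)-\mathbb P_\theta(Y=m)\Big).
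\]
The rule (\ref{eq:bayes}) is $d_{c,mm}$ or $d_{c,mmr}$ in CMS. Assumption~\ref{a:main}.2 is part (a) or part (b) of their Assumption 5.10.1. $\Box$

\subsection{Objectives}

Fix $P_0\in\cP$. Write $P_{n,h}=P_0+h/\sqrt n$ and $F_{n,h}=F_{n,P_{n,h}}$. Local quantities depend on $P_0$, but we mostly leave this out of the notation. The scaled excess risk of $d_n$ at $P_{n,h}$ and its integrated version are
\begin{align}
 r_n(d_n;h)&=\sum_{m\in\cD}F_{n,h}(d_n=m)\,\sqrt n\,\Delta R(m,P_{n,h}),\label{eq:r}\\
 \cB_n(d_n;P_0)&=\int r_n(d_n;h)\,\pi(P_{n,h})\dd h,\label{eq:B}
\end{align}
where the integrand is zero if $P_{n,h}\notin\cP$. CMS denote (\ref{eq:B}) by $\Delta\cB^n(d_n;P_0,\pi)$. Let $\mathbb D$ be the class of sequences $d=\{d_n\}$ for which
\[
 q_m(d;h)=\lim_{n\to\infty}F_{n,h}(d_n=m)
\]
exists for all $m$, $h$, and $P_0$. The following notions are those of CMS.

\begin{definition}\label{def:main}
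A sequence $\tilde d\in\mathbb D$ is \emph{asymptotically equivalent} to $d^*$ if $\tilde d_n$ and $d_n^*$ have the same limit distributions, that is, if $F_{n,h}(d_n^*=m)\to q_m(\tilde d;h)$ for all $m$, $h$, and $P_0$. It is \emph{asymptotically efficient-robust} if, with limits taken in $[0,\infty]$,
\begin{equation}\label{eq:efficient}
 \lim_{n\to\infty}\cB_n(\tilde d_n;P_0)=\inf_{d\in\mathbb D}\ \liminf_{n\to\infty}\cB_n(d_n;P_0)\qquad\text{for all }P_0\in\cP .
\end{equation}
\end{definition}

\section{Asymptotic Efficiency}\label{sec:efficiency}

We first describe the interchange condition, then state the main theorem, and finally consider forecasts that are not built from $\Pi_n$.

\subsection{The Interchange Condition}

Let $\cD_0=\{m:\Delta R(m,P_0)=0\}$ be the set of oracle forecasts at $P_0$. Under Assumption~\ref{a:main},
\begin{equation}\label{eq:Lm}
 L_m(h):=\lim_{n\to\infty}\sqrt n\,\Delta R(m,P_{n,h})=
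 \begin{cases}
 \dot R_m[h]-\min_{j\in\cD_0}\dot R_j[h] & \text{if } m\in\cD_0,\\
 +\infty & \text{if } m\notin\cD_0 .
 \end{cases}
\end{equation}
Indeed, by continuity, $\min_jR(j,P_{n,h})$ is attained in $\cD_0$ for large $n$, and all members of $\cD_0$ have the same value of $R$ at $P_0$. This gives the first line. The second holds because $\Delta R(m,P_{n,h})\to\Delta R(m,P_0)>0$. Replacing each factor in (\ref{eq:r}) by its limit gives the \emph{limiting local risk}
\[
 \cL(d;h)=\sum_{m\in\cD}q_m(d;h)\,L_m(h),\qquad\text{where } 0\times\infty=0 .
\]

The interchange condition, numbered (A.10) in CMS, is written there as
\begin{equation}\label{eq:printed}
 \limsup_{n\to\infty}\cB_n(\tilde d_n;P_0)\le\int\limsup_{n\to\infty}\,r_n(\tilde d_n;h)\,\pi(P_{n,h})\dd h .
\end{equation}
CMS evaluate the inner limit factor by factor, with the convention $\infty\times0=0$. See their Appendix C.1, part (ii) of their Lemmas C.1--C.4, and the proof of their Lemma C.5. The condition they use is therefore
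\begin{equation}\label{eq:interchange}
 \limsup_{n\to\infty}\cB_n(\tilde d_n;P_0)\le\pi(P_0)\int\cL(\tilde d;h)\dd h .
\end{equation}
From now on, (\ref{eq:printed}) refers to the condition with an ordinary upper limit. We treat both readings.

\subsection{Binary and Multinomial Forecasts}

\begin{theorem}\label{t:main}
Let Assumption~\ref{a:main} hold and let $\tilde d\in\mathbb D$ be asymptotically equivalent to $d^*$. Suppose that at some $P_0\in\cP$ either
\begin{enumerate}
\item[(a)] condition (\ref{eq:interchange}) holds, or
\item[(b)] condition (\ref{eq:printed}) holds and $\sqrt n\,F_{n,h}(\tilde d_n\notin\cD_0)\to0$ for every $h$.
\end{enumerate}
Then $\tilde d$ is asymptotically efficient-robust. Moreover, (\ref{eq:efficient}) remains true when the infimum is taken over all sequences of forecasts.
\end{theorem}

\noindent
Applied to Example 1, case (a) gives both parts of Theorem 5.4 of CMS. Applied to Example 2, it gives both parts of their Theorem 5.11.

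\begin{remark}\label{rmk:ties}
The rate condition in (b) is automatic if $\cD_0=\cD$.\footnote{To our recollection, a rate condition of this kind appears in later work by the authors of CMS, as a restriction on the class of decision rules. We claim no priority for it.} Consider the binary theorem with (\ref{eq:printed}) imposed at every $P_0$ and read with ordinary limits. It holds with no added condition whenever $R(0,P)=R(1,P)$ for some $P$, because we can apply (b) at that point. If $\cP$ is connected, the intermediate value theorem supplies such a point unless one forecast is strictly better for every $P$, in which case the data are irrelevant. $\Box$
\end{remark}

\begin{remark}
It matters that one $P_0$ is enough. The proof shows that $\cB_n(d_n;P_0)$ does not depend on $P_0$. If the oracle forecast at $P_0$ is unique and $\tilde d_n$ selects it with probability approaching one, then $\cL(\tilde d;\cdot)=0$, and (\ref{eq:interchange}) forces $\cB_n(\tilde d_n;P_0)\to0$. When the limit in (\ref{eq:efficient}) is positive, the condition therefore cannot hold at such points. $\Box$
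\end{remark}

The next example shows that the rate condition cannot be deleted from (b).

\paragraph*{Example 3: Errors that vanish slowly.}
Let $X_n=(W_1,\ldots,W_n)$, $n\ge2$, be independent $N(P,1)$ draws. Let $\cP=\mathbb R$ and let $\pi$ be the standard normal density $\phi$. In Example 1 take $a_{01}=a_{10}=1$ and $p_L\equiv p_U\equiv\frac34$. The model is locally asymptotically normal, the posterior concentrates exponentially fast, and $p_L$ and $p_U$ are constant, so Assumptions 5.1 and 5.2 of CMS hold. Under both risk and regret, $\Delta R(0,\cdot)\equiv\frac12$ and $\Delta R(1,\cdot)\equiv0$. Hence $d_n^*\equiv1$, and the right-hand side of (\ref{eq:efficient}) is zero.

Let $\tilde d_n=\mathbb I[|W_1-W_2|>c_n]$, with $c_n$ chosen so that $\tilde d_n=0$ has probability $n^{-1/2}$. This probability does not depend on $P$. Then $\tilde d$ is asymptotically equivalent to $d^*$, and $r_n(\tilde d_n;h)\equiv\frac12$. Condition (\ref{eq:printed}) holds at every $P_0$ because its right-hand side is infinite. But $\cB_n(\tilde d_n;P_0)=\sqrt n/2$, so (\ref{eq:efficient}) fails.

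It would not suffice to ask in (b) for a finite right-hand side instead. Take $\tilde d_n=\mathbb I[|\bar W_n|>1/n]$, where $\bar W_n$ is the sample mean. This sequence is also equivalent to $d^*$. At $P_0=0$, $r_n(\tilde d_n;h)$ is the average of $\phi$ over $[h-n^{-1/2},h+n^{-1/2}]$. By dominated convergence both sides of (\ref{eq:printed}) equal $\pi(0)>0$, and (\ref{eq:efficient}) fails again. $\Box$

\subsection{Other Priors and Bagging}

Theorem~\ref{t:main} applies to any forecast equivalent to $d^*$, however it is constructed. Gaussian approximations are useful for two further tasks: evaluating the limit in (\ref{eq:efficient}), and recognizing efficient forecasts without reference to $\Pi_n$ (cf.\ Remarks 5.5 and 5.6 of CMS).

Let $\Pi_n'$ be any data-dependent distribution on $\cP$, such as a posterior under another prior or a bootstrap distribution. Let $d_n'$ minimize $\int R(m,P)\dd\Pi_n'(P)$, with ties broken by a fixed ordering of $\cD$. Let $\Lambda_n(h)$ be the density of the absolutely continuous part of $F_{n,h}$ with respect to $F_{n,0}$. Let $\varphi$ be the $N(0,I_0^{-1})$ density for a positive definite matrix $I_0$.

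\begin{assumption}\label{a:gauss}
At a given $P_0\in\cP$:
\begin{enumerate}
\item Under $F_{n,0}$, the finite-dimensional distributions of $h\mapsto\Lambda_n(h)$ converge to those of $h\mapsto\varphi(Z-h)/\varphi(Z)$, where $Z$ has density $\varphi$.
\item The integrals $\tau_m(z)=\int\dot R_m[u]\varphi(z-u)\dd u$ converge absolutely. The vector $T_n$ with entries $T_{n,m}=\int\sqrt n\{R(m,P)-R(m,P_0)\}\dd\Pi_n'(P)$ satisfies, for all $h$ and all Borel sets $A$,
\[
 F_{n,h}(T_n\in A)\to\int\mathbb I[\tau(z)\in A]\,\varphi(z-h)\dd z .
\]
\end{enumerate}
\end{assumption}

\noindent
Part 1 is local asymptotic normality. Part 2 is the $\delta$-method condition in Assumptions 5.2.3 and 5.10.3 of CMS, stated directly for $R$.

\begin{proposition}\label{p:gauss}
Let Assumptions~\ref{a:main} and~\ref{a:gauss} hold, and define
\[
 V=\int\min_{m\in\cD}\left(\int L_m(h)\varphi(z-h)\dd h\right)\mathrm dz\in[0,\infty].
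\]
Then, at $P_0$:
\begin{enumerate}
\item[(i)] $\int\cL(d;h)\dd h\ge V$ for every $d\in\mathbb D$;
\item[(ii)] the limits $q_m(d';h)$ exist, and $\int\cL(d';h)\dd h=V$;
\item[(iii)] if $\tilde d\in\mathbb D$ has the same limits $q_m$ as $d'$ and satisfies (a) or (b) of Theorem~\ref{t:main}, then $\tilde d$ is asymptotically efficient-robust and the limit in (\ref{eq:efficient}) is $\pi(P_0)V$.
\end{enumerate}
\end{proposition}

\noindent
Part (i) is an instance of the classical lower bound on Bayes risks under convergence of experiments \citep{LeCam1986}. We prove it directly. Parts (i) and (ii) take the limit before the integral, which is the order used in the criterion of \citet{CMS2023}.

\section{Conclusion}\label{sec:conclusion}

The efficiency theorem of CMS follows from exact optimality of the Bayesian robust forecast and Fatou's lemma, for any finite set of forecasts and for both risk and regret. Local asymptotic normality helps to describe the efficient forecasts and the value of the bound, but the theorem does not depend on it. When the interchange condition is read with ordinary limits, the probability of a forecast that the oracle would reject must also be controlled.

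\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

We need two inequalities. For the first, substitute $P=P_{n,h}$ in (\ref{eq:B}) and condition on the data:
\[
 \cB_n(d_n;P_0)=n^{(k+1)/2}\int\!\!\int\Delta R(d_n(x),P)\dd\Pi_n(P|x)\dd F_n(x).
\]
The right-hand side does not involve $P_0$, so we write it as $\cB_n(d_n)$. Because $R(m,P)-\Delta R(m,P)$ does not depend on $m$, the choice $d_n^*(x)$ minimizes the inner integral for each $x$. Hence
\begin{equation}\label{eq:exact}
 \cB_n(d_n^*)\le\cB_n(d_n)\qquad\text{for every $n$ and every $d_n$.}
\end{equation}

For the second, let $d\in\mathbb D$ and fix $h$. The $m$th term of (\ref{eq:r}) converges to $q_m(d;h)L_m(h)$ unless this product is $0\times\infty$. In that case the product is zero and the term is nonnegative. Thus $\liminf_nr_n(d_n;h)\ge\cL(d;h)$. Since $\pi(P_{n,h})\to\pi(P_0)>0$, Fatou's lemma gives
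\begin{equation}\label{eq:fatou}
 \pi(P_0)\int\cL(d;h)\dd h\le\liminf_{n\to\infty}\cB_n(d_n).
\end{equation}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\underline{Case (a):} Asymptotic equivalence gives $d^*\in\mathbb D$ and $\cL(\tilde d;\cdot)=\cL(d^*;\cdot)$. So for any sequence of forecasts $\{d_n\}$,
\[
 \limsup_{n\to\infty}\cB_n(\tilde d_n)
 \;\overset{(\ref{eq:interchange})}{\le}\;\pi(P_0)\int\cL(d^*;h)\dd h
 \;\overset{(\ref{eq:fatou})}{\le}\;\liminf_{n\to\infty}\cB_n(d_n^*)
 \;\overset{(\ref{eq:exact})}{\le}\;\liminf_{n\to\infty}\cB_n(d_n).
\]
Taking $d_n=\tilde d_n$ shows that $\lim_n\cB_n(\tilde d_n)$ exists. The display then shows that $\tilde d$ attains the infimum of $\liminf_n\cB_n(d_n)$ over all sequences, and hence over $\mathbb D$. As $\cB_n$ does not depend on the centering point, (\ref{eq:efficient}) holds at every point of $\cP$.

\underline{Case (b):} In $r_n(\tilde d_n;h)$, each term with $m\in\cD_0$ converges to $q_m(\tilde d;h)L_m(h)$, because $L_m(h)$ is finite. For $m\notin\cD_0$, the rate condition and boundedness of $R$ imply that the term tends to zero and that $q_m(\tilde d;h)=0$. So $r_n(\tilde d_n;h)\to\cL(\tilde d;h)$. Condition (\ref{eq:printed}) is then the same as (\ref{eq:interchange}), and case (a) applies.
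\end{proof}

\subsection{Results on Other Priors and Bagging}

\begin{proof}[Proof of Proposition~\ref{p:gauss}]
\underline{Part (i):} Fix $0<K<\infty$ and let $c_m(h)=\min\{L_m(h)/\varphi(h),K\}$. Write $\mathbb E_{n,0}$ for expectation under $F_{n,0}$. Since $F_{n,h}(d_n=m)\ge\mathbb E_{n,0}[\mathbb I[d_n=m]\Lambda_n(h)]$, for any points $h_1,\ldots,h_J$ and all large $n$ we have
\[
 \frac1J\sum_{j,m}c_m(h_j)F_{n,h_j}(d_n=m)\ge\mathbb E_{n,0}\Big[\min_m\frac1J\sum_jc_m(h_j)\Lambda_n(h_j)\Big].
\]
The expression in brackets is a nonnegative continuous function of the likelihood ratios. By the portmanteau lemma, the lower limit of its expectation is at least its expectation under the limit law. Assumption~\ref{a:gauss}.1 therefore yields
\[
 \frac1J\sum_{j,m}c_m(h_j)q_m(d;h_j)\ge\int\min_m\frac1J\sum_jc_m(h_j)\varphi(z-h_j)\dd z .
\]
Now draw $h_1,h_2,\ldots$ independently from $\varphi$ and take expectations. The expectation of the left-hand side is at most $\int\cL(d;h)\dd h$. On the right, the strong law of large numbers applies to the bounded summands for each $z$ and $m$. Letting $J\to\infty$ and using Fatou's lemma,
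\[
 \int\cL(d;h)\dd h\ge\int\min_m\left(\int\min\{L_m(h),K\varphi(h)\}\,\varphi(z-h)\dd h\right)\mathrm dz .
\]
As $K\uparrow\infty$, the right-hand side increases to $V$ by monotone convergence.

\underline{Part (ii):} The forecast $d_n'$ minimizes $\sqrt n\,\Delta R(m,P_0)+T_{n,m}$. By Assumption~\ref{a:gauss}.2, $T_n$ is bounded in probability under $F_{n,h}$. So, with probability approaching one, $d_n'$ is the first minimizer of $T_{n,m}$ over $m\in\cD_0$ in the fixed ordering. Let $\delta(z)$ be the first minimizer of $\tau_m(z)$ over $m\in\cD_0$. The same assumption gives
\[
 q_m(d';h)=\int\mathbb I[\delta(z)=m]\,\varphi(z-h)\dd z .
\]
Let $\rho_m(z)=\int L_m(h)\varphi(z-h)\dd h$. By (\ref{eq:Lm}), $\rho_m(z)$ is infinite for $m\notin\cD_0$. For $m\in\cD_0$, it differs from $\tau_m(z)$ by a finite amount that does not depend on $m$. Thus $\delta(z)$ minimizes $\rho_m(z)$ over $\cD$, and Tonelli's theorem gives $\int\cL(d';h)\dd h=\int\rho_{\delta(z)}(z)\dd z=V$.

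\underline{Part (iii):} As in the proof of Theorem~\ref{t:main}, (b) implies (a). By (\ref{eq:interchange}) and part (ii), $\limsup_n\cB_n(\tilde d_n)\le\pi(P_0)V$. By part (i) and (\ref{eq:fatou}), $\pi(P_0)V\le\liminf_n\cB_n(d_n)$ for every $d\in\mathbb D$, including $\tilde d$. Together these give (\ref{eq:efficient}) with limit $\pi(P_0)V$.
\end{proof}

\end{document}
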